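\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ep}{\epsilon}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\qed}{\hfill$\Box$\medskip}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\title{The Sup-norm Test of Independence in Hilbert Space: Asymptotics over All Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

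\begin{document}
\maketitle

\begin{abstract}
This article concerns the statistic $T_n$ of Bhar and Dhar for testing independence of two random elements of an infinite dimensional Hilbert space. It is the largest discrepancy, over all pairs of projections, between a joint kernel density estimate with bandwidth $h$ and the product of its marginals. We bound the Wasserstein distance between $\sqrt n\,h^2T_n$ and the supremum of a Gaussian field, under the null hypothesis and under alternatives. Neither directions nor evaluation points are discretized, and the only assumption on the data is a finite fourth moment. Under the null hypothesis, the relative error vanishes for every law with bounded kurtosis of the scores if and only if $\liminf nh^2>0$. For two independent Brownian motions, $\sqrt n\,h^{5/2}T_n$ converges to a positive constant whenever $h\to0$ and $nh\to\infty$. These results extend the main theorem of Bhar and Dhar and correct its normalization. We also obtain a normal limit under identifiable local alternatives, and show that the permutation test attains the minimax separation rate for Gaussian marginals with polynomially decaying eigenvalues.
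\end{abstract}

\section{Introduction}
\subsection{Key Ideas and Literature Review}

Independence of two random elements $X$ and $Y$ of a Hilbert space $\cH$ is usually tested through quadratic functionals (see, e.g., \citet{Gretton}, \citet{Lyons}, \citet{Banerjee}), for which minimax theory is available in several settings (see \citet{Berrett} and \citet{Kim}). \citet{BD} proposed a sup-norm criterion instead. They compare the joint density of $(\ip{l_1}{X},\ip{l_2}{Y})$ with the product of its marginals, and maximize over the unit vectors $l_1,l_2$. Their main result (Theorem 2.2) concerns a version $T_n^{G,L}$ of the kernel estimate $T_n$ of this criterion, evaluated on a finite grid. For bounded data, smooth densities and $nh^4\to c>0$, it asserts that $\sqrt n\,hT_n^{G,L}$, suitably centred, converges to the maximum modulus of finitely many normal variables. The lemmas behind that theorem treat one fixed pair of directions. We show that the supremum over directions changes both the normalization and the limit.

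Two other lines of work are close to ours. For suprema over directions in a Hilbert space, \citet{Boed} and \citet{Han} bound the order of magnitude of max-sliced Wasserstein distances. For distributional results, \citet{CCK14,CCK16} approximate suprema of empirical processes by Gaussian ones under entropy conditions. For maxima of finitely many sums with unrestricted covariance, \citet{Gao} obtained the rate $n^{-1/3}$, and \citet{Lopes} and \citet{CCKK} obtained the rate $n^{-1/2}$, up to logarithms. To use such results one needs a finite set of functions that represents the supremum. A net of the unit ball provides no uniform rate when the eigenvalues of the covariance operator are merely summable. \citet{De} construct a finite representation for Gaussian processes, whereas we need one that serves the empirical process as well. The entropy-free bound stated by \citet{Giessing} is discussed in Remark \ref{rem:G}. We know of no earlier distributional result for $T_n$ that accounts for all directions.

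\subsection{Contributions}

The first contribution is Theorem \ref{main}, a finite sample Gaussian approximation for $T_n$ itself. It needs no densities, no boundedness and no rate of eigenvalue decay. Its error is governed by an effective dimension $D(h)=o(h^{-2})$.

The second is the behaviour under independence. Corollary \ref{null} gives the first order limit law under $\liminf nh^2>0$, and shows that this bandwidth condition cannot be weakened. Corollary \ref{poly} gives conditions for the Wasserstein and Kolmogorov distances to vanish without rescaling. Theorem \ref{gauss} identifies the exact normalization for Gaussian data, including all the null models simulated by \citet{BD}.

The third concerns power. Theorem \ref{normal} gives a normal limit for identifiable alternatives of size much larger than $\sqrt{D(h)/n}$. Proposition \ref{perm} shows that this is the detection boundary for Gaussian marginals with polynomial eigenvalue decay.

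\subsection{Challenges}

The main difficulty is the reduction to finitely many directions. We use random Gaussian directions, in the spirit of the random codes of \citet{Shannon}. They lie far outside the unit ball. Nevertheless, the isoperimetric inequality of \citet{Borell} shows that the maximum over the right number of them reproduces the supremum over the ball, from above and from below (Lemma \ref{code}). A second difficulty is that the variances are not bounded away from zero. For this reason we compare maxima in the Wasserstein distance (Lemma \ref{compare}). Finally, for Gaussian data the approximating field is a non-convex spherical spin glass. Theorem \ref{gauss}, and only that result, uses the recent theorem of \citet{CM} on such models.

\subsection{Organization of the Article}

Section \ref{meth} defines the statistic and states its asymptotic properties. Section \ref{finite} treats level and power in finite samples, and Section \ref{concl} lists what remains open. All proofs are in Section \ref{app}.

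\section{Methodology}\label{meth}

Throughout, $\cH$ is a real separable Hilbert space of infinite dimension. The pairs $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$, with law $P$ and empirical measure $P_n$. For a real or $\cH$-valued variable $V$, we write $\|V\|_p=(E\|V\|^p)^{1/p}$.

\subsection{Criterion for Independence and Test Statistic}

Let $p_{l_1,l_2}$ be the density of $(\ip{l_1}{X},\ip{l_2}{Y})$, when it exists, with marginals $p_{l_1}$ and $p_{l_2}$. The criterion of \citet{BD} is
\[
T=\sup_{\|l_1\|=\|l_2\|=1}\ \sup_{s,t\in\R}|p_{l_1,l_2}(s,t)-p_{l_1}(s)p_{l_2}(t)|.
\]
For a bounded continuous probability density $k$ and a bandwidth $h=h_n$, its estimate is
\begin{align*}
T_n=\sup_{\|l_1\|=\|l_2\|=1}\ \sup_{s,t\in\R}\Big|&\frac1{nh^2}\sum_{i}k\Big(\frac{\ip{l_1}{X_i}-s}h\Big)k\Big(\frac{\ip{l_2}{Y_i}-t}h\Big)\\
&-\frac1{n^2h^2}\sum_{i,j}k\Big(\frac{\ip{l_1}{X_i}-s}h\Big)k\Big(\frac{\ip{l_2}{Y_j}-t}h\Big)\Big|.
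\end{align*}
The version $T_n^{G,L}$ restricts $s,t$ to $L$ points of $[-G,G]$, and the directions to a polar grid with $K$ values per angle in the first $M$ coordinates. The bivariate kernel has to be the product of the univariate ones. Otherwise, directions orthogonal to the data keep $h^2T_n$ above a positive constant for every sample.

Let $\Theta_h$ be the set of $\theta=(u,a,v,b)$ with $\|u\|,\|v\|\le1/h$ and $a,b\in\R$. Put
\[
f_{u,a}(x)=k(\ip ux-a),\qquad g_{v,b}(y)=k(\ip vy-b),\qquad \Delta(\theta)=\cov(f_{u,a}(X),g_{v,b}(Y)).
\]
Let $\hat\Delta_n(\theta)$ be the corresponding sample covariance, with divisor $n$, and let $\tau(h)=\sup_{\Theta_h}|\Delta|$.

\begin{proposition}\label{basic}
(i) $h^2T_n=\sup_{\Theta_h}|\hat\Delta_n|$.

\noindent(ii) The function $\tau$ is non-increasing. It vanishes identically if and only if $X$ and $Y$ are independent.

\noindent(iii) If the densities defining $T$ exist, then $\tau(h)\le h^2T$ for all $h>0$. Hence $T=\infty$ whenever $X$ and $Y$ are dependent.
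\end{proposition}

By (iii), the local alternatives $T=\lambda/(\sqrt n\,h)$, $\lambda>0$, of \citet{BD} do not exist in infinite dimension. We therefore measure dependence by $\tau(h)$, and we study
\[
S_n=\sqrt n\,h^2T_n .
\]

\begin{remark}\rm
The null limit in \citet{BD} also needs correction, even on the grid. Let $X,Y$ be independent copies of $\sum_j2^{-j}\eta_je_j$, where $(e_j)$ is the coordinate basis and the $\eta_j$ are i.i.d.\ with a smooth compactly supported density. Let $k$ be Gaussian, and let $L$ be even, so that $0$ is a grid point. Their density conditions hold for each pair of directions. (No law satisfies them uniformly in the directions, since $\ip{e_j}X\to0$.) The polar grid approaches $he_1+\sqrt{1-h^2}\,e_M$. Hence, if $M$ and $K$ grow fast enough,
\[
\sqrt n\,h^2T_n^{G,L}\ge\sqrt n\,|\hat\Delta_n(e_1,0,e_1,0)|-o(1).
\]
The right side has a non-degenerate half-normal limit, so $\sqrt n\,hT_n^{G,L}\to\infty$ in probability.
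\end{remark}

\subsection{Asymptotic Properties of $T_n$}

The following conditions are used. The main theorem needs only the first two.

\medskip
\noindent(B1) $k$ is a probability density with a Lipschitz derivative, and $(1+|z|)(|k|+|k'|+|k''|)(z)$ is essentially bounded.

\noindent(B2) $\|X\|_4+\|Y\|_4<\infty$.

\noindent(B3) The covariance operators of $X$ and $Y$ have infinite rank. The standardized principal component scores of $X$ and $Y$ have uniformly bounded fourth moments.

\noindent(B4) The ordered eigenvalues of these operators satisfy $\lambda_j^X+\lambda_j^Y\asymp j^{-\nu}$ for some $\nu>1$.

\begin{remark}\rm
Condition (B1) holds for the Gaussian, logistic and biweight kernels. It asks for more smoothness than \citet{BD} do, and it excludes the Epanechnikov kernel. Condition (B2) replaces all their conditions (A2)--(A4) on the data. Gaussian elements of infinite rank satisfy (B2) and (B3). For fractional Brownian motion in $L_2[0,1]$ with Hurst index $H$, the sequence $j^{2H+1}\lambda_j$ has a positive limit \citep{Bronski}.
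\end{remark}

Write $\bar f=f-Ef(X)$, $\bar g=g-Eg(Y)$ and $\psi_\theta(x,y)=\bar f_{u,a}(x)\bar g_{v,b}(y)-\Delta(\theta)$. Let $\G_n=\sqrt n(P_n-P)$, and let $\G_P$ be the centred Gaussian process with the same covariance. The approximating variable is
\[
Z_n=\sup_{\theta\in\Theta_h}|\G_P\psi_\theta+\sqrt n\,\Delta(\theta)|,
\]
where a separable version is used.

To define the effective dimension, consider operators $Q$ that multiply finitely many orthonormal vectors by numbers $q_1,\dots,q_J\in(0,1)$, where $J\ge0$, and equal the identity on the orthogonal complement of their span $E_Q$. Put $\kappa(Q)=\sum_{j\le J}\log(e/q_j)$ and
\[
D_X(h)=\inf_Q\big\{\kappa(Q)+h^{-2}\|Q(X-EX)\|_4^2\big\},\qquad D(h)=1+D_X(h)+D_Y(h).
\]
Let $\varrho\in[0,1]$ be the maximal correlation, that is, the supremum of the correlations between square integrable functions of $X$ and of $Y$. Finally, $\cW(S,Z)$ denotes the infimum of $E|S-Z|$ over all couplings.

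\begin{theorem}\label{main}
Assume (B1) and (B2). Let $n\ge1$, $h>0$ and $0<\ep\le1$, and put
\[
w=\sqrt{D(h)+\log(1/\ep)},\qquad \ell=\{D(\ep h)+1/\ep\}\log(e/\ep).
\]
Then, with $C$ depending only on $k$,
\begin{equation}\label{fine}
\cW(S_n,Z_n)\le C\Big\{\ep(w+\sqrt n\,\varrho)+\Big(\frac{\ell^2w}n\Big)^{1/3}+\Big(\frac{\ell w^2}n\Big)^{1/4}\Big\}.
\end{equation}
In particular,
\begin{equation}\label{crude}
\cW(S_n,Z_n)\le C\big(\sqrt{D(h)}+\sqrt n\,\varrho\big)\Big(\frac{D(h)}n\Big)^{1/8}.
\end{equation}
Moreover, $h^2D(h)\to0$ as $h\to0$.
\end{theorem}

\begin{remark}\rm
The means of $S_n$ and $Z_n$ are at most $C(\sqrt{D(h)}+\sqrt n\,\varrho)$. The last factor in \eqref{crude} is the error relative to this scale, and it vanishes whenever $h\to0$ and $\liminf nh^2>0$. For fixed $h$ and $\varrho=O(n^{-1/2})$, taking $Q$ to be the identity gives $\cW(S_n,Z_n)=O(n^{-1/8})$, uniformly over laws with bounded fourth moments.
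\end{remark}

Under independence, $\varrho=0$ and the law of $Z_n$ depends on $n$ only through $h$. Denote its mean by $m(h)$, and put
\[
d(h)=\sum_j\min(1,\lambda_j^X/h^2)+\sum_j\min(1,\lambda_j^Y/h^2).
\]

\begin{corollary}\label{null}
Assume (B1)--(B3), and let $X$ and $Y$ be independent. For $h\le1$, with positive constants depending on $k$ and $P$,
\begin{equation}\label{order}
c\,d(h)\le m(h)^2\le CD(h)\le C'd(h)\log\Big(e+\frac1{h^2d(h)}\Big).
\end{equation}
Under (B4), $m(h)^2\asymp D(h)\asymp h^{-2/\nu}$. Without (B4), if $h_n\to0$ and $\liminf nh_n^2>0$, then
\begin{equation}\label{lln}
\sqrt n\,h_n^2T_n/m(h_n)\to1\quad\text{in }L^1.
\end{equation}
Conversely, if $h_n\to0$ and $\liminf nh_n^2=0$, there are bounded independent $X,Y$ satisfying (B3) for which the ratio in \eqref{lln} tends to $0$ along a subsequence.
\end{corollary}

\begin{corollary}\label{poly}
Assume (B1)--(B4), with fixed marginals, and let $h_n\to0$.

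\noindent(i) Let the joint law vary with $n$ so that $\sqrt n\,\varrho=O(h_n^{-1/\nu})$. If $nh_n^p\to\infty$ for some $p>5/\nu+4/\nu^2$, then $\cW(S_n,Z_n)\to0$.

\noindent(ii) Under independence, if $nh_n^p\to\infty$ for some $p>8/\nu+8/\nu^2$, then
\[
\sup_x|P(S_n\le x)-P(Z_n\le x)|\to0.
\]
\end{corollary}

For the bandwidth $nh_n^4\to c$ of \citet{BD}, part (i) covers $\nu>(5+\sqrt{89})/8$, and hence Brownian motion. Part (ii) covers $\nu>1+\sqrt3$. For Gaussian data, $m(h)$ can be replaced by a power of $h$.

\begin{theorem}\label{gauss}
Assume (B1). Let $X,Y$ be independent Gaussian elements such that $j^\nu\lambda_j^X$ and $j^\nu\lambda_j^Y$ have finite positive limits, where $\nu>1$. There is a constant $c_*\in(0,\infty)$ such that
\[
\sqrt n\,h_n^{2+1/\nu}\,T_n\to c_*\quad\text{in }L^1
\]
for every sequence $h_n\to0$ with $nh_n^{2/\nu}\to\infty$. If instead $nh_n^{2/\nu}\to0$, the limit is $0$.
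\end{theorem}

\begin{remark}\label{rem:G}\rm
Proposition 1 of \citet{Giessing}, in the version of September 2023, would give an entropy-free approximation under the null hypothesis. For vectors with coordinates bounded by one and Gaussian counterpart $\Gamma$, it bounds the Kolmogorov distance between the maximum norms by $C(n^{-1/6}+n^{-1/2}E\|\Gamma\|_\infty)(\var\|\Gamma\|_\infty)^{-1/2}$. This cannot hold without further conditions. Take one Rademacher coordinate and $\lceil q^{-n-1}\rceil$ centred Bernoulli$(q)$ coordinates, all independent, and let $q\to0$ with $n$ fixed and large. The norm of the normalized sum tends to $\sqrt n$, while $\|\Gamma\|_\infty\to|\Gamma_1|$ in $L^2$.
\end{remark}

\subsubsection{Asymptotic Power Study}

Above the level $\sqrt{D(h)/n}$, an identifiable alternative produces normal fluctuations, with no further restriction on the bandwidth.

\begin{theorem}\label{normal}
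Assume (B1) and (B2). Let $P$ and $h$ vary with $n$ so that $n\tau(h)^2/D(h)\to\infty$. Suppose there are uniformly bounded functions $\psi_n^*$ with $\|\psi_n^*\|_2\to\sigma$ such that
\[
\|\operatorname{sign}(\Delta(\theta_n))\psi_{\theta_n}-\psi^*_n\|_2\to0
\]
whenever $\theta_n\in\Theta_h$ and $|\Delta(\theta_n)|/\tau(h)\to1$. Then $S_n-ES_n$ converges weakly to $N(0,\sigma^2)$, and $|ES_n-\sqrt n\,\tau(h)|\le C\sqrt{D(h)}$.
\end{theorem}

\noindent{\bf Example 1:} Let the marginals be non-degenerate Gaussian laws, and let $h\to0$. For standard normal $\zeta$, the variance of $k(r\zeta-a)$ is continuous in $(r,a)$ and vanishes at infinity. Its maximum $\sigma_*^2$ is therefore attained by some $f_*=f_{u,a}$ and some $g_*=g_{v,b}$. Give $P$ the density $1+\delta_n\bar f_*\bar g_*$ with respect to the product of the marginals, where $\delta_n\downarrow0$. Then $\Delta(\theta)=\delta_nE[\bar f\bar f_*]\,E[\bar g\bar g_*]$. By the Cauchy--Schwarz inequality, $\tau(h)=\delta_n\sigma_*^4$ for small $h$, and near-maximizers have $\bar f$ close to $\pm\bar f_*$ and $\bar g$ close to $\pm\bar g_*$ in $L^2$. The theorem applies with $\psi_n^*=\bar f_*\bar g_*$. The limit is $N(0,\sigma_*^4)$ whenever $n\delta_n^2/D(h)\to\infty$.

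\section{Finite Sample Level and Power Study}\label{finite}

The null distribution depends on the marginals, so we calibrate by permutation. Let $S_n^\pi$ be computed from the pairs $(X_i,Y_{\pi(i)})$. Reject independence when the proportion of permutations with $S_n^\pi\ge S_n$ is at most $\alpha$.

\begin{proposition}\label{perm}
(i) Under (B1) and (B2), this test has level at most $\alpha$. Its power is at least
\[
1-\frac{C}{\alpha\,\tau(h)}\sqrt{\frac{D(h)}n},
\]
where $C$ depends only on $k$. It is therefore consistent against every fixed alternative when $h_n\to0$ and $\liminf nh_n^2>0$.

\noindent(ii) Assume (B1), fix Gaussian marginals satisfying (B3) and (B4), and let $\alpha<\alpha'<1$. There is $c>0$ with the following property. If $h\le c$ and $nh^{2/\nu}\ge1$, every test of level $\alpha$ has power at most $\alpha'$ at some law with these marginals and $\tau(h)\ge c\sqrt{D(h)/n}$.
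\end{proposition}

\section{Concluding Remarks}\label{concl}

In infinite dimension, the bandwidth of the sup-norm test determines how many principal directions are effectively searched. This number controls the null behaviour, the accuracy of the Gaussian approximation and the detection boundary.

The bandwidth condition in Corollary \ref{null} is sharp. We do not claim this for the exponent $1/8$ or for the ranges in Corollary \ref{poly}, which the bounds of \citet{CCKK} and \citet{Lopes} may help to enlarge. In particular, the Kolmogorov approximation for Brownian motion with $h\asymp n^{-1/4}$ remains open. We have also not evaluated $c_*$ or found the limit law of the fluctuations of $Z_n$ under independence.

\section{Appendix A: Technical Details}\label{app}

We use symmetrization, contraction, Gaussian concentration, and the inequalities of Sudakov--Fernique, Dudley and Efron--Stein in their standard forms (see \citet{BLM}). Under (B2) we assume $EX=EY=0$, since the means can be absorbed in $a$ and $b$. Up to the end of the proof of Theorem \ref{main}, constants depend only on $k$.

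\pf{Proposition \ref{basic}}
Substitute $\theta=(l_1,s,l_2,t)/h$. A vector of norm less than one can be completed to a unit vector by adding a vector orthogonal to it and to the data. This gives (i).

Monotonicity in (ii) is clear, and independence gives $\tau\equiv0$. Suppose $\tau\equiv0$. Take the Fourier transform of $\Delta$ in $(a,b)$ at a small frequency $(\omega,\omega)\ne0$, where the transform of $k$ does not vanish. It follows that $E\exp\{i\omega(\ip uX+\ip vY)\}$ factorizes for all $u,v$, so $X$ and $Y$ are independent.

If $\|u\|=\|v\|=1/h$, integrating the kernels against $p_{l_1,l_2}-p_{l_1}p_{l_2}$ gives $|\Delta(\theta)|\le h^2T$. Every point of the ball is a weak limit of a sequence on the sphere, so dominated convergence extends this bound to $\Theta_h$. Letting $h\to0$ proves (iii). \qed

We next construct the finite set of directions used for Theorem \ref{main}. Write $R=1/h$, $D=D(h)$ and $r=2\sqrt\ell$. The definition gives $D\le D(\ep h)\le D/\ep^2$. Choose $Q,Q'$ with
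\[
\kappa(Q)+R^2\|QX\|_4^2\le D,\qquad \kappa(Q')+(R/\ep)^2\|Q'X\|_4^2\le D(\ep h).
\]
Let $\tilde Q$ equal $\ep Q'$ on $E_{Q'}$ and the identity on its orthogonal complement. Then
\begin{equation}\label{Qt}
R\|\tilde QX\|_4\le\ep\sqrt{D(\ep h)}\le\min(\sqrt D,\ep r).
\end{equation}
Make the same choices for $Y$.

It suffices to prove the bounds with $u,v$ restricted to a finite dimensional subspace $\cH_0$ containing $E_Q$, $E_{Q'}$ and their counterparts for $Y$. Indeed, the constants will not depend on $\cH_0$, and the suprema increase to the unrestricted ones along an increasing sequence of subspaces with dense union. Projecting $X,Y$ on $\cH_0$ preserves the inequalities above and does not increase $\varrho$. We therefore work in $\cH_0$, with unit ball $\B$. There the Gaussian fields below are locally Lipschitz in $L^2$, and we take continuous versions.

For $0<\delta\le1$, the set $\B\cap E_Q$ is covered by at most
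\begin{equation}\label{vol}
\prod_j\frac3{\delta q_j}
\end{equation}
translates of $\delta Q(\B\cap E_Q)$ centred in it. To see this, take a maximal family of disjoint translates of $\frac\delta2Q(\B\cap E_Q)$ with such centres. They lie in $\frac32\B$, and one compares volumes.

Apply this to $Q'$ with $\delta=\ep^2$. We obtain at most $e^{C\ell}$ points $u_i\in R\B\cap E_{Q'}$ such that the sets $u_i+\ep R\tilde Q(\B\cap E_{Q'})$ cover $R\B\cap E_{Q'}$. Put $\rho_i=(R^2-\|u_i\|^2+3\ep^2R^2)^{1/2}\le2R$. Then
\begin{equation}\label{sand}
R\B\subset\bigcup_i(u_i+\rho_i\tilde Q\B),\qquad \bigcup_i\big(u_i+(1+\ep)\rho_i\tilde Q\B\big)\subset(1+9\ep)R\B.
\end{equation}
For the first inclusion, write $u\in R\B$ as $u'+u''$, with $u'\in E_{Q'}$ and $u''\perp E_{Q'}$. Then $u'=u_i+\tilde Qz$ for some $i$ and some $z\in E_{Q'}$ with $\|z\|\le\ep R$. As $\|u'-u_i\|\le\ep^2R$, we have $\|u''\|^2\le R^2-\|u_i\|^2+2\ep^2R^2$, and so $\|z+u''\|\le\rho_i$. For the second inclusion, if $\|z\|\le1+\ep$, then
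\[
\|u_i+\rho_i\tilde Qz\|\le\{\|u_i\|^2+(1+\ep)^2\rho_i^2\}^{1/2}+4\ep R\le(1+9\ep)R.
\]

Let $\Phi$ be the standard normal distribution function, and put $N_\ep=\lceil\ep^{-2}/\Phi(-r)\rceil$. Then $\log(2N_\ep)\le Cr^2$. Take independent standard Gaussian vectors $\zeta,\zeta_1,\dots,\zeta_{N_\ep}$ in $\cH_0$, independent of the data and of $\G_P$. Our finite set is
\[
U_\ep=\{u_i+\rho_i\tilde Q\zeta_j/r\}_{i,j}.
\]
Let $\mathcal K$ be the convex hull of $\B$ and the points $\zeta_j/r$. Its support function $s_{\mathcal K}$ satisfies
\begin{equation}\label{supp}
Es_{\mathcal K}(x)^2\le C\|x\|^2.
\end{equation}
The set $U^*=R\B+4R\tilde Q\mathcal K$ contains $U_\ep$ and every $u_i+2\rho_i\tilde Q\B$. Define $V_\ep\subset V^*$ for $Y$ in the same way, with new independent Gaussian vectors.

Three lemmas are needed. Fix $A\ge1$. Call a family of functions $f$ of $x$, indexed by a set of triples $(u,a,t)\in U^*\times[-A,A]\times[-1,1]$, \emph{$F$-regular} if
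\[
|f(x)|\le F(x),\qquad |f(x)-\tilde f(x)|\le F(x)\{|\ip{u-\tilde u}x|+|a-\tilde a|+|t-\tilde t|\}
\]
for all its members $f,\tilde f$. Here $F$ is a deterministic function. The symbol $\G$ stands for $\G_P$ or for $\G_{n'}$ with any sample size $n'$.

\begin{lemma}\label{maximal}
Let $f$ range over an $F$-regular family, and let $g=g_{v,b}$ with $v\in V^*$ and $|b|\le A$. Then
\[
\big\|\sup|\G f|\big\|_2+\big\|\sup|\G(\bar f\bar g)|\big\|_2\le C\|F(X)\|_4\sqrt{D+\log A},
\]
where the norms on the left also average over $U^*$ and $V^*$. The same holds with the roles of $X$ and $Y$ exchanged.
\end{lemma}

\pf{Lemma \ref{maximal}}
We first bound $\G(fg)$. Let $W$ be the isonormal process on $L^2(\mu)$, where $\mu=P$ or, conditionally on the data, $\mu=P_{n'}$. By Gaussian symmetrization, or by the representation $\G_P\phi=W(\phi)-W(1)P\phi$, it suffices to bound $\|\sup|W(fg)|\|_2$.

By \eqref{vol}, $e^{CD}$ translates of $2RQ\B$ cover $R\B$. The parameters thus split into at most $e^{CD}(3A)^2$ cells. In each cell, $u$ lies in a translate of $2RQ\B+4R\tilde Q\mathcal K$, the number $a$ lies in a unit interval, and $(v,b)$ is restricted likewise. Also,
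\[
|fg-\tilde f\tilde g|^2\le CF^2\{\ip{u-\tilde u}x^2+\ip{v-\tilde v}y^2+|a-\tilde a|^2+|b-\tilde b|^2+|t-\tilde t|^2\}.
\]
Condition on $\mu,U^*,V^*$, and define the Gaussian vector $\Gamma$ by $\ip u\Gamma=W(F\ip u\cdot)$. Apply the Sudakov--Fernique inequality, comparing with a sum of five independent linear processes. The mean of $\sup|W(fg)|$ over any cell is at most
\[
C\{R\,E\|Q\Gamma\|+R\,Es_{\mathcal K}(\tilde Q\Gamma)+\|F\|_{L^2(\mu)}\}
\]
plus the two analogous terms for $y$. By Gaussian concentration, the conditional $L^2$ norm of the maximum over cells exceeds this common bound by at most $C\|F\|_{L^2(\mu)}\sqrt{D+\log A}$.

Now square and remove the conditioning. We have
\[
R^2E\|Q\Gamma\|^2=R^2E[F(X)^2\|QX\|^2]\le\|F(X)\|_4^2D.
\]
The other terms are bounded in the same way, using \eqref{supp} and \eqref{Qt}. This proves the bound for $\G(fg)$. The argument also applies with $g\equiv1$, and with $f\equiv F\equiv1$. The identity $\G(\bar f\bar g)=\G(fg)-(Pf)\G g-(Pg)\G f$ finishes the proof. \qed

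\begin{lemma}\label{code}
Let $\Psi:\cH_0\to\R$ be continuous, and put $\omega=E\sup_{\|z\|\le2}|\Psi(z+\zeta/r)-\Psi(z)|$. With probability at least $1-3\ep^2$,
\[
\sup_{\B}\Psi-2\omega\le\max_{j\le N_\ep}\Psi(\zeta_j/r)\le\sup_{(1+\ep)\B}\Psi+2\omega.
\]
\end{lemma}

\pf{Lemma \ref{code}}
Assume $\omega<\infty$. By Markov's inequality, the closed set
\[
O=\Big\{x:\sup_{\|z\|\le2}|\Psi(z+x/r)-\Psi(z)|\le2\omega\Big\}
\]
has Gaussian measure at least $1/2$. By the isoperimetric inequality, the complement of $O+t\B$ has measure at most $\Phi(-t)$ for all $t>0$. The upper bound holds if every $\zeta_j$ lies in $O+(1+\ep)r\B$. Since $\ep r^2\ge4\log(1/\ep)$, this fails with probability at most
\[
N_\ep\Phi(-r-\ep r)\le N_\ep\Phi(-r)e^{-\ep r^2}\le2\ep^2.
\]
Let $z_*$ maximize $\Psi$ on $\B$. By the Neyman--Pearson lemma, $O+rz_*$ has measure at least $\Phi(-r)$. The lower bound holds if some $\zeta_j$ lies in this set. This fails with probability at most $\exp(-\ep^{-2})\le\ep^2$. \qed

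The next lemma uses the smooth maximum as in \citet{Chat}. A cube-root rate by interpolation through an intermediate law is due to \citet{Gao}, and we claim no novelty for the rate. We prove the Wasserstein form that we need, which has no lower bound on the variances.

\begin{lemma}\label{compare}
Let $V,V_1,V_2,\dots$ be i.i.d.\ centred vectors in $[-1,1]^p$ with covariance $\Sigma$. Let $\Gamma\sim N(0,\Sigma)$ and $\mu\in\R^p$. Suppose that $\ell\ge\log(2p)$, $w>0$, and $E\|\sum_{i\le n'}V_i\|_\infty\le w\sqrt{n'}$ for all $n'$. Then, for an absolute constant $C$,
\[
\cW\Big(\max_j\Big(n^{-1/2}\sum_{i\le n}V_i+\mu\Big)_j,\ \max_j(\Gamma+\mu)_j\Big)\le C\Big\{\Big(\frac{\ell^2w}n\Big)^{1/3}+\Big(\frac\ell n\Big)^{1/4}+\frac w{n^{1/4}}\Big\}.
\]
This remains true if the setting holds conditionally on an auxiliary random element, with $w$ bounding the unconditional means.
\end{lemma}

\pf{Lemma \ref{compare}}
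All tuning parameters below are deterministic, so the conditional case follows by averaging each estimate. The central limit theorem and Fatou's lemma give $E\|\Gamma\|_\infty\le w$. By Hoeffding's lemma we may assume $w^2\le2\ell$. Put
\[
\gamma=\{\ell^2/(nw^2)\}^{1/3},\qquad \eta=(\ell/n)^{1/4},\qquad\beta=\ell/(\gamma w).
\]
The claimed bound is $C(\gamma w+\eta+wn^{-1/4})$. The distance is at most $2w$, so assume $\gamma\le1/2$. Then $\eta^4=\gamma^3w^2/\ell\le\gamma^2$.

By Kantorovich duality and mollification, at a cost $2\eta$ it suffices to use smooth test functions $\phi$ with $|\phi'|\le1$ and $|\phi''|\le1/\eta$. At a further cost $2\gamma w$, replace the maximum by $M_\beta(x)=\beta^{-1}\log\sum_je^{\beta(x_j+\mu_j)}$. Its gradient $\pi$ is a probability vector. With $H=\phi\circ M_\beta$ and $e_{ij}$ the difference of the $i$th and $j$th coordinate vectors,
\begin{equation}\label{hess}
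\nabla^2H=\phi''\pi\pi^\top+\phi'\nabla^2M_\beta,\qquad\nabla^2M_\beta=\frac\beta2\sum_{i,j}\pi_i\pi_je_{ij}e_{ij}^\top.
\end{equation}

For $0<t<1$, let $\alpha_0=(1-t)^2$, $\alpha_1=t(1-t)$ and $n_t=3n\alpha_1$. Define
\[
U_t=n^{-1/2}\sum_{i\le N_0}V_i+n^{-1/2}\sum_{i\le N_1}y_iV_i'+\sqrt t\,\Gamma.
\]
Here $N_0,N_1$ are Poisson with means $n\alpha_0,n_t$, the $V_i'$ are copies of $V$, and $y,y_1,y_2,\dots$ are uniform on $[0,1]$. All these variables are independent. Differentiation gives
\begin{align*}
\frac d{dt}EH(U_t)={}&n\alpha_0'E[H(U_t+V/\sqrt n)-H(U_t)]\\
&+3n\alpha_1'E[H(U_t+yV/\sqrt n)-H(U_t)]+\tfrac12E\ip{\nabla^2H(U_t)}\Sigma.
\end{align*}
By Taylor's formula with integral remainder and $EV=0$, the first two terms add up to
\[
E\big[K_t(y)\ip{\nabla^2H(U_t+yV/\sqrt n)}{VV^\top}\big],\qquad K_t(y)=\alpha_0'(1-y)+\tfrac32\alpha_1'(1-y)^2.
\]
Note that $|K_t|\le4$ and $EK_t(y)=-1/2$. The added jump $yV/\sqrt n$ has the law of a term of the second sum in $U_t$. Exchangeability and the Poisson (Mecke) identity $E[N_1\varphi(N_1)]=n_tE\varphi(N_1+1)$ therefore yield
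\[
\frac d{dt}EH(U_t)=E\ip{\nabla^2H(U_t)}{B},\qquad B=\frac1{n_t}\sum_{i\le N_1}K_t(y_i)V_i'V_i'^\top+\frac\Sigma2,\qquad EB=0.
\]

Put $\sigma_{ij}^2=e_{ij}^\top\Sigma e_{ij}$. The variable $q=K_t(y)(e_{ij}^\top V)^2$ satisfies $|q|\le16$ and $Eq^2\le64\sigma_{ij}^2$. For $0<s\le1/16$,
\[
\log E\exp(\pm sn_te_{ij}^\top Be_{ij})=n_tE(e^{\pm sq}-1\mp sq)\le64n_ts^2\sigma_{ij}^2.
\]
Jensen's inequality, and the same argument for the entries of $B$ with $0<s'\le1/16$, give
\[
E\max_{i,j}\big(|e_{ij}^\top Be_{ij}|-64s\sigma_{ij}^2\big)_+\le\frac{2\ell}{sn_t},\qquad E\max_{i,j}|B_{ij}|\le16s'+\frac{2\ell}{s'n_t}.
\]
Gaussian integration by parts gives $E\ip{\nabla^2M_\beta(U_t)}\Sigma=t^{-1/2}E\ip\pi\Gamma\le w/\sqrt t$. Hence, by \eqref{hess},
\[
\Big|\frac d{dt}EH(U_t)\Big|\le\frac1\eta\Big(16s'+\frac{2\ell}{s'n_t}\Big)+\frac{64sw}{\sqrt t}+\frac{\beta\ell}{sn_t}.
\]
For $t\in[\gamma^2,1-\gamma^2]$ we have $\alpha_1\ge\gamma^4$, so we may take $s=\gamma\alpha_1^{-1/4}/16$ and $s'=\eta^2\alpha_1^{-1/4}/16$. The right side is then at most $C(\eta+\gamma w)\alpha_1^{-3/4}$, whose integral is at most $C(\eta+\gamma w)$.

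It remains to treat the endpoints. Convexity in $(y_i)\in[0,1]^{n'}$ gives $E\|\sum_{i\le n'}y_iV_i'\|_\infty\le w\sqrt{n'}$. At $t=\gamma^2$, we have $E|N_0-n|\le2n\gamma^2+\sqrt n$. Therefore
\[
E\Big\|U_{\gamma^2}-n^{-1/2}\sum_{i\le n}V_i\Big\|_\infty\le Cw(\gamma+n^{-1/4}),\qquad E\|U_{1-\gamma^2}-\Gamma\|_\infty\le C\gamma w.
\]
Since $H$ is $1$-Lipschitz for $\|\cdot\|_\infty$, the lemma follows. \qed

\pf{Theorem \ref{main}}
For $\G=\G_n$ or $\G_P$, consider the bilinear field
\[
\Xi(f,g)=\G(\bar f\bar g)+\sqrt n\cov(f(X),g(Y)).
\]
For families as in Lemma \ref{maximal}, the definition of $\varrho$ gives
\begin{equation}\label{Xi}
\big\|\sup|\Xi(f,g)|\big\|_2\le C\|F(X)\|_4\big(\sqrt{D+\log A}+\sqrt n\,\varrho\big).
\end{equation}
Write $z=\ip ux-a$. By (B1), the family $k(z)$ is $C$-regular. For any function $\chi$ of $x$, the family $k(z+t\chi(x))-k(z)$ is $C|\chi|$-regular. Since $zk'(z)$ is bounded and Lipschitz, the family
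\begin{equation}\label{dil}
k((1+9\ep)z)-k(z)=\int_1^{1+9\ep}zk'(sz)\,ds
\end{equation}
is $C\ep$-regular.

\emph{Step 1: large $a$ and $b$.} Let $A_0=1+R\|X\|_4+R\|Y\|_4$. Since $\|X\|_4\le e^{\kappa(Q)}\|QX\|_4$, and likewise for $Y$, we have $\log A_0\le CD$. Let $A\ge A_0$ and $i\ge0$. Split the region $2^iA\le\max(|a|,|b|)\le2^{i+1}A$ of $\Theta_h$ according to which of $\pm a,\pm b$ is largest. Suppose it is $a$; the other cases are alike. By (B1) and $(1+|s-a|)^{-1}\le(1+|s|)/|a|$, the functions $f_{u,a}$ concerned form an $F$-regular family with $F(x)=C(1+R\|x\|)/(2^iA)$. Summing \eqref{Xi} over $i$,
\begin{equation}\label{tail}
\Big\|\sup_{\max(|a|,|b|)\ge A}|\Xi|\Big\|_2\le C\frac{A_0}A\big(\sqrt{D+\log A}+\sqrt n\,\varrho\big).
\end{equation}
Take $A=A_0$, use Lemma \ref{maximal} in place of \eqref{Xi}, and add the region $|a|,|b|\le A_0$. This gives
\begin{equation}\label{size}
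\Big\|\sup_{\Theta_h}\big(|\G\psi_\theta|+|\G f_{u,a}|+|\G g_{v,b}|\big)\Big\|_2\le C\sqrt D.
\end{equation}
From now on, let $A=A_0/\ep$ and $\Lambda=w+\sqrt n\,\varrho$. The bracket in \eqref{Xi} is at most $C\Lambda$. By \eqref{tail}, restricting to $|a|,|b|\le A$ changes $\sup|\Xi|$ by at most $C\ep\Lambda$ in $L^1$.

\emph{Step 2: linearization.} We have
\begin{equation}\label{lin}
\sqrt n\,\hat\Delta_n(\theta)=\G_n\psi_\theta+\sqrt n\,\Delta(\theta)-n^{-1/2}\G_nf_{u,a}\,\G_ng_{v,b}.
\end{equation}
By \eqref{size} and the boundedness of $k$, the supremum of the modulus of the last term has mean at most
\[
C\min(D/\sqrt n,\sqrt D)\le C\sqrt D\,(D/n)^{1/3}\le C(\ell^2w/n)^{1/3}.
\]
We may thus replace $S_n$ by $\sup|\Xi|$ with $\G=\G_n$. We also record that
\begin{equation}\label{dev}
E\sup_{\Theta_h}\sqrt n|\hat\Delta_n-\Delta|+E|S_n-\sqrt n\,\tau(h)|+E|Z_n-\sqrt n\,\tau(h)|\le C\sqrt D.
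\end{equation}

\emph{Step 3: finitely many directions.} Let $\mathcal M(U,V)$ be the supremum of $|\Xi(f_{u,a},g_{v,b})|$ over $u\in U$, $v\in V$ and $|a|,|b|\le A$. Conditionally on the field, apply Lemma \ref{code} to
\[
\Psi(z)=\max_i\mathcal M(\{u_i+\rho_i\tilde Qz\},R\B).
\]
By \eqref{sand},
\[
\mathcal M(R\B,R\B)\le\sup_\B\Psi\le\sup_{(1+\ep)\B}\Psi\le\mathcal M((1+9\ep)R\B,R\B).
\]
The two extremes differ by at most $C\ep\Lambda$ in $L^1$. This follows on dividing $(u,a)$ by $1+9\ep$ and applying \eqref{Xi} to the family \eqref{dil}.

Replacing $z$ by $z+\zeta/r$ adds $t\chi(x)$ to the argument of $k$, where $t=\rho_i/(2R)$ and $\chi(x)=2R\ip{\tilde Q\zeta}x/r$. Applying \eqref{Xi} conditionally on $\zeta$, and then \eqref{Qt}, gives
\[
E\omega\le C\Lambda R\|\tilde QX\|_4/r\le C\ep\Lambda.
\]
Finally, $\|\mathcal M(U^*,V^*)\|_2\le C\Lambda$. By the Cauchy--Schwarz inequality, the exceptional event in Lemma \ref{code} contributes at most $C\ep\Lambda$. Hence
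\[
E|\mathcal M(R\B,R\B)-\mathcal M(U_\ep,R\B)|\le C\ep\Lambda.
\]
Repeat the argument in the second variable, conditionally on the field and on $U_\ep$. Inequality \eqref{Xi} still applies, because $U_\ep\subset U^*$. We obtain
\[
E|\mathcal M(R\B,R\B)-\mathcal M(U_\ep,V_\ep)|\le C\ep\Lambda.
\]

\emph{Step 4: comparison.} By \eqref{Xi} with $\chi\equiv\ep$, restricting $a,b$ to $\ep\mathbb Z\cap[-A,A]$ costs another $C\ep\Lambda$. At most $e^{C\ell}$ parameters remain, and they are the same for $\G_n$ and $\G_P$. Apply Lemma \ref{compare} to the coordinates $\pm\psi_\theta(X,Y)$ and the shifts $\pm\sqrt n\,\Delta(\theta)$, both divided by $2\|k\|_\infty^2$. The random directions are the auxiliary element. By Lemma \ref{maximal}, the hypotheses hold with $C\ell$ and $Cw$. Since $1\le w^2\le\ell$, this proves \eqref{fine}.

If $D>n$, then \eqref{crude} follows from \eqref{dev}. Otherwise take $\ep=(D/n)^{1/7}$. As $w^2\le D\log(e/\ep)$ and $\ell\le2D\ep^{-2}\log(e/\ep)$, the right side of \eqref{fine} is at most $C(\sqrt D+\sqrt n\,\varrho)\,\ep\log(e/\ep)$. This gives \eqref{crude}, because $\ep\log(e/\ep)\le C\ep^{7/8}$.

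Lastly, $\limsup_{h\to0}h^2D_X(h)\le\|QX\|_4^2$ for each $Q$. By dominated convergence, this is arbitrarily small when $Q$ multiplies sufficiently many vectors of an orthonormal basis by a sufficiently small number. \qed

In the next three proofs, constants may also depend on the marginals.

\pf{Corollary \ref{null}}
Write $X=\sum_j\sqrt{\lambda_j}\,\xi_je_j$, where the scores $\xi_j$ are orthonormal in $L^2$. The middle inequality in \eqref{order} follows from \eqref{size}. For the last one, take $q_j=h/\sqrt{\lambda_j}$ for the $J\le d(h)$ indices with $\lambda_j>h^2$. Minkowski's inequality and (B3) give $h^{-2}\|QX\|_4^2\le Cd(h)$. By Jensen's inequality,
\[
\kappa(Q)=J+\frac12\sum_{j\le J}\log\frac{\lambda_j}{h^2}\le J+\frac J2\log\Big(1+\frac{\sum_j\lambda_j}{Jh^2}\Big).
\]
The right side increases with $J$, which proves the inequality. Under (B4), the middle expression is $O(h^{-2/\nu})$ and $d(h)\asymp h^{-2/\nu}$.

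For the first inequality, assume that $X$ contributes at least half of $d(h)$. Put $p_j=\min(1,\lambda_j/h^2)$, and restrict all sums to a finite set of indices with $d_0=\sum p_j\ge d(h)/4$. Fix $g=g_{v,b}$ with $\|v\|\le1$ and $\var g(Y)>0$. It exists because $Y$ is not constant and $k$ is not periodic. By independence, $\G_P(\bar f\bar g)$ has the law of $\|\bar g\|_2W(\bar f)$ as a process in $f$, where $W$ is isonormal for the law of $X$.

The $W(\xi_j)$ are independent standard normal variables; let $\sigma_j$ be their signs. For $0<\delta\le1$, the vector $u=\delta d_0^{-1/2}\sum p_j\sigma_je_j/\sqrt{\lambda_j}$ has norm at most $1/h$. Put $U=\ip uX=\delta d_0^{-1/2}\sum p_j\sigma_j\xi_j$, with $X$ independent of $W$. On the orthogonal complement of the $\xi_j$, the process $W$ is independent of the signs. Therefore
\[
EW(\bar f_{u,a})=\sqrt{2/\pi}\sum_jE[\sigma_j\xi_jk(U-a)].
\]
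Choose $a$ with $k'(-a)>0$. Let $U_{j,t}$ be $U$ with its $j$th term multiplied by $t\in[0,1]$. Then $\|U_{j,t}\|_2\le\delta$, and $\sigma_j$ is independent of $(\xi_j,U_{j,0})$. Thus, by (B3),
\[
E[\sigma_j\xi_jk(U-a)]=\frac{\delta p_j}{\sqrt{d_0}}\int_0^1E[\xi_j^2k'(U_{j,t}-a)]\,dt\ge\frac{\delta p_j}{\sqrt{d_0}}\{k'(-a)-C\delta\}.
\]
A small fixed $\delta$ gives $m(h)\ge c\sqrt{d(h)}$.

As $h\to0$, we have $d(h)\to\infty$, and $y:=1/(h^2d(h))\to\infty$ by dominated convergence. Since $\var Z_n\le C$, it follows that $Z_n/m(h)\to1$ in $L^1$. If $nh^2\ge c$, then \eqref{crude} and \eqref{order} give
\[
\frac{\cW(S_n,Z_n)}{m(h)}\le C\Big(\frac{D(h)}{d(h)}\Big)^{5/8}\Big(\frac{d(h)}n\Big)^{1/8}\le C\frac{\log^{5/8}(e+y)}{y^{1/8}}\to0.
\]
This proves \eqref{lln}.

For the converse, choose $n_1<n_2<\cdots$ with $n_ih_{n_i}^2\le4^{-i}$. For each $i$, take $2^in_i$ eigenvalues equal to $h_{n_i}^2$; their total is at most one. Give $X$ independent uniform scores, and let $Y$ be an independent copy. Then $m(h_{n_i})^2\ge c2^in_i$, whereas $S_n\le C\sqrt n$ always. \qed

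\pf{Corollary \ref{poly}}
Put $N=h^{-2/\nu}$, so that $n\ge N^{p\nu/2}$ eventually. Take $\ep=N^{-\iota}$, with $\iota$ slightly above $1/2$ for (i) and slightly above $1$ for (ii). Then $w\le C\sqrt N$ and $\ell\le CN^{1+2\iota/\nu}\log N$. In (i) we have $p\nu/2>5/2+2/\nu$, so all three terms in \eqref{fine} vanish. In (ii) we have $p\nu/2>4+4/\nu$, so $\cW(S_n,Z_n)\le CN^{-1/2-2c_0}$ for some $c_0>0$. By Markov's inequality, it remains to show that
\begin{equation}\label{anti}
\sup_xP(|Z_n-x|\le\eta)\to0,\qquad\eta=N^{-1/2-c_0}.
\end{equation}

The variables $\ip uX$, $\|u\|\le1/h$, form an ellipsoid in $L^2$ with semi-axes at most $C(N/j)^{\nu/2}$. By the volume bound, its entropy at scale $t\le1$ is at most $CNt^{-2/\nu}$. Also, $\|f_{u,a}\|_2\le t$ when $|a|\ge C/(ht)$. So the same entropy bound holds for $\{\psi_\theta:\theta\in\Theta_{h/2}\}$, a family that contains $0$. Dudley's inequality gives, for $\delta\le1$,
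\begin{equation}\label{mod}
E\sup\big\{|\G_P(\psi_\theta-\psi_{\theta'})|:\theta,\theta'\in\Theta_{h/2},\ \|\psi_\theta-\psi_{\theta'}\|_2\le\delta\big\}\le C\delta^{1-1/\nu}\sqrt N.
\end{equation}
Fix $\delta$ so small that this is at most $m(h)/2$. By Gaussian concentration, with probability tending to one, $Z_n$ equals the supremum $Z'$ over those $\theta$ with $\|\psi_\theta\|_2\ge\delta$.

For the supremum $Z'$ of a separable centred Gaussian process with variances between two fixed positive constants, and for small $\eta$,
\[
\sup_xP(|Z'-x|\le\eta)\le C\eta\{EZ'+\sqrt{\log(1/\eta)}\};
\]
see Theorem 3 of \citet{CCK15} and Lemma A.1 of \citet{CCK14}. Since $EZ'\le C\sqrt N$, we obtain \eqref{anti}. \qed

For Theorem \ref{gauss} we quote the following consequence of Theorem 1.1 of \citet{CM}.

\begin{lemma}[Chen and Mourrat]\label{spin}
Let $\mathcal C$ be a polynomial in finitely many variables $(q_s)$, with non-negative coefficients and no term of degree less than two. Let $H$ be the centred Gaussian field on the product of the unit spheres of $\R^{N_s}$ with covariance $\mathcal C((\ip{\sigma_s}{\sigma'_s})_s)$. Suppose that $\bar N=\sum_sN_s\to\infty$ and that each $N_s/\bar N$ has a positive limit. Then, for every $\beta>0$,
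\[
\mathcal F(\beta)=\bar N^{-1}E\log\int\exp\big(\beta\sqrt{\bar N}H(\sigma)\big)\,d\sigma
\]
converges, where $d\sigma$ is the uniform probability measure.
\end{lemma}

\pf{Theorem \ref{gauss}}
Put $N=h^{-2/\nu}$, so that the statistic in question is $S_n/\sqrt N$. The last assertion follows from $S_n\le C\sqrt n$. For the first, we have \eqref{crude}, $m(h)^2\asymp D(h)\asymp N$ and $\var Z_n\le C$. It therefore suffices to show that $m(h)/\sqrt N$ converges as $h\to0$.

\emph{Step 1: reduction to products of spheres.} Fix $\delta>0$. By \eqref{mod}, two subfamilies of $\{\psi_\theta:\theta\in\Theta_{h/2}\}$ within Hausdorff distance $C\delta$ in $L^2$ have expected suprema differing by at most $C\delta^{1-1/\nu}\sqrt N$.

Write $\ip uX=\sum z_j\xi_j$, with independent standard normal $\xi_j$. The constraint on $u$ is $\sum z_j^2h^2/\lambda_j\le1$. We have $\|f_{u,a}\|_2^2\le C/\|z\|$ and $\|f_{u,a}\|_2\le C(1+\|z\|)/|a|$. So we may restrict to $\|z\|\le A_1$ and $|a|\le A_2$, with $A_1,A_2$ depending on $\delta$ but not on $h$. Deleting the coordinates $j>A_3N$ moves $z$ by at most $CA_3^{-\nu/2}$, which is at most $\delta$ for large $A_3$.

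Divide $(0,A_3N]$ into $S$ equal intervals, and let $I_s$ be the set of integers in the $s$th one. Put $c_X=\lim j^\nu\lambda_j$. Then
\[
\max_s\max_{j\in I_s}\big|h^2/\lambda_j-(sA_3/S)^\nu/c_X\big|\le CA_3^\nu/S+o(1).
\]
On $\{\|z\|\le A_1\}$, the quadratic form in the constraint is thus uniformly close to $\sum_s\|z_{I_s}\|^2(sA_3/S)^\nu/c_X$, when $S$ is large and $h$ is small. Shrinking $z$ slightly shows that the two constraint sets are then within Hausdorff distance $\delta$.

The new constraint involves only the radii $r_s=\|z_{I_s}\|$, which range over a compact set not depending on $h$. Replace this set and the range of $a$ by finite $\delta$-nets, and do the same for $Y$. We obtain fields $H_1,\dots,H_I$ on a product of $2S$ unit spheres, with $I$ independent of $h$. By symmetry and Gaussian concentration, for small $h$,
\begin{equation}\label{red}
\big|m(h)-\max_{i\le I}E\max H_i\big|\le C\delta^{1-1/\nu}\sqrt N+C\sqrt{\log(2I)}.
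\end{equation}
The total dimension satisfies $\bar N/N\to2A_3$.

\emph{Step 2: convergence for one field.} Fix a non-zero field $H=H_i$, and put $r_0^2=\sum r_s^2$. Let $c_p$ be the normalized Hermite coefficients of $x\mapsto k(r_0x-a)$. The covariance of $H$ is the product of
\[
\sum_{p\ge1}c_p^2\Big(\sum_sr_s^2q_s/r_0^2\Big)^p,\qquad q_s=\ip{\sigma_s}{\sigma_s'},
\]
and the analogous series for $Y$. It is a power series $\mathcal C$ with non-negative coefficients and no term of degree less than two. Since $k'$ is bounded, $\sum pc_p^2<\infty$, and so $\partial_s\mathcal C(\mathbf 1)<\infty$ for each $s$.

For any such series, the mean value theorem gives
\[
E(H(\sigma)-H(\sigma'))^2=2\{\mathcal C(\mathbf 1)-\mathcal C(q)\}\le\sum_s\partial_s\mathcal C(\mathbf 1)\|\sigma_s-\sigma_s'\|^2.
\]
By the Sudakov--Fernique inequality, $E\max H\le\{\bar N\sum_s\partial_s\mathcal C(\mathbf 1)\}^{1/2}$. Apply this to the independent component of $H$ formed by the terms of high degree. It shows that we may assume $\mathcal C$ to be a polynomial.

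A product of caps of radius $t\le1$ has measure at least $(t/3)^{\bar N}$. By Dudley's inequality, the largest oscillation of $H$ on such a set has mean at most $C_\delta t\sqrt{\bar N\log(3/t)}$. Integrating near the maximizer, we get
\[
0\le\frac{E\max H}{\sqrt{\bar N}}-\frac{\mathcal F(\beta)}\beta\le C_\delta t\sqrt{\log(3/t)}+\frac{\log(3/t)}\beta.
\]
Take $t=1/\beta$, apply Lemma \ref{spin}, and let $\beta\to\infty$. This shows that $E\max H/\sqrt N$ converges. By \eqref{red}, the upper and lower limits of $m(h)/\sqrt N$ differ by at most $C\delta^{1-1/\nu}$. Let $\delta\to0$. \qed

\pf{Theorem \ref{normal}}
The bound on the mean follows from \eqref{dev}. Since $P\psi_n^*\to0$, Lindeberg's theorem shows that $\G_n\psi_n^*$ converges weakly to $N(0,\sigma^2)$. It thus suffices to prove that $U=S_n-\G_n\psi_n^*$ has variance tending to zero. Note that $D(h)/n\to0$, because $\tau$ is bounded.

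Choose measurably $\hat\theta$, from a countable dense set, and a sign $\hat s$ such that $\sqrt n\,\hat s\hat\Delta_n(\hat\theta)\ge S_n-1/n$. By \eqref{dev}, $\hat s\Delta(\hat\theta)/\tau(h)\to1$ in probability. Hence the bounded random function $\phi=\hat s\psi_{\hat\theta}-\psi_n^*$ satisfies $E[P\phi^2]\to0$. Symmetrization, contraction, desymmetrization and \eqref{size} give
\[
E\sup_{\theta,\pm}|(P_n-P)(\pm\psi_\theta-\psi_n^*)^2|\le C\sqrt{D(h)/n}.
\]
So $E[P_n\phi^2]\to0$ as well.

Let $U^{(i)}$ be $U$ with $(X_i,Y_i)$ replaced by an independent copy $(X_i',Y_i')$. Evaluate the new supremum at $(\hat\theta,\hat s)$ and use \eqref{lin}. This gives
\[
\sqrt n\,(U-U^{(i)})_+\le|\phi(X_i,Y_i)|+|\phi(X_i',Y_i')|+\frac C{\sqrt n}\big(1+\sup|\G_nf_{u,a}|+\sup|\G_ng_{v,b}|\big).
\]
By the Efron--Stein inequality and \eqref{size},
\[
\var U\le\sum_iE(U-U^{(i)})_+^2\le C\{E[P_n\phi^2]+E[P\phi^2]+D(h)/n\}\to0.
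\]
\qed

\pf{Proposition \ref{perm}}
(i) The level follows from exchangeability. For the power, we first show that $ES_n^\pi\le C\sqrt{D(h)}$ for a uniform random permutation $\pi$. The product term in \eqref{lin} does not depend on $\pi$. It therefore suffices to bound $n^{-1/2}\sup|\sum_i\bar f(X_i)\bar g(Y_{\pi(i)})|$.

Given $\pi$, colour its non-fixed points with three colours so that $i$ and $\pi(i)$ have different colours. Within one colour, the pairs $(X_i,Y_{\pi(i)})$ are i.i.d.\ from the product of the marginals. That law has the same $D(h)$, so \eqref{size} applies. The expected number of fixed points is one, and the claim follows.

If the test accepts, Markov's inequality gives $S_n\le E_\pi S_n^\pi/\alpha$. Then
\[
\sqrt n\,\tau(h)\le|S_n-\sqrt n\,\tau(h)|+E_\pi S_n^\pi/\alpha.
\]
By \eqref{dev}, the right side has mean at most $C\sqrt{D(h)}/\alpha$, which gives the power bound. Consistency follows from Proposition \ref{basic}(ii) and $h^2D(h)\to0$.

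(ii) We use the second moment method (see \citet{Ingster}). For small $h$, one of the two elements, say $X$, has $J\asymp h^{-2/\nu}\asymp D(h)$ eigenvalues that are at least $h^2$. For $\sigma\in\{\pm1\}^J$, the standard normal variable $U_\sigma=J^{-1/2}\sum_{j\le J}\sigma_j\xi_j$ equals $\ip uX$ for some $\|u\|\le1/h$.

Fix $g$ as in the proof of Corollary \ref{null}. Put $q(z)=\cos z-e^{-1/2}$ and $\delta=c_1\sqrt{J/n}$, with $c_1$ small. Let $P_\sigma$ have density $1+\delta q(U_\sigma)\bar g(Y)$ with respect to the product law. It has the prescribed marginals.

The Fourier transform of $a\mapsto E[k(U_\sigma-a)q(U_\sigma)]$ has modulus $|\hat k(\omega)|e^{-(1+\omega^2)/2}(\cosh\omega-1)$, which is not identically zero. Hence $\tau(h)\ge c_2\delta$ under every $P_\sigma$, for a constant $c_2>0$.

Let $\sigma,\sigma'$ be independent and uniform, and put $\rho=J^{-1}\sum\sigma_j\sigma_j'$. Given $\sigma,\sigma'$, we have $E[q(U_\sigma)q(U_{\sigma'})]=e^{-1}(\cosh\rho-1)\in[0,\rho^2]$. The likelihood ratio of the mixture of the $P_\sigma^{\otimes n}$ therefore has second moment at most
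\[
E(1+C\delta^2\rho^2)^n\le E\exp(Cc_1^2J\rho^2)\le(1-2Cc_1^2)^{-1/2}.
\]
For small $c_1$, the mixture is within total variation distance $\alpha'-\alpha$ of the null law. The average power of any test of level $\alpha$ is then at most $\alpha'$. \qed

\end{document}
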